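\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exactly Makespan-Optimal Multi-Agent Path Finding in Polynomial Time for Random Instances on Grids of Bounded Aspect Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the makespan in Multi-Agent Path Finding (MAPF) is NP-hard on obstacle-free grids. For uniformly random instances of agent density at most $1/2$, Guo and Yu gave polynomial-time algorithms with asymptotic ratio $3/2$ on squares and $5/3$ on cubes. Their ratio on fully occupied squares is $6$. We show that random instances can be solved \emph{exactly}. On obstacle-free grids of any fixed dimension $k\ge2$ and bounded aspect ratio, and for any number of agents up to full occupancy, a randomized algorithm that is polynomial in the grid size finds, with high probability, a solution whose makespan equals the largest start--goal distance. There is no multiplicative or additive loss. This also determines the limiting distribution of the optimal makespan.

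The construction runs several independent sorting networks at full speed in one fully occupied grid, while the agent with the longest trip passes through without stopping. The same networks solve \emph{every} instance on an $m_1\times m_2$ grid with even sides, $m_1\ge\max\{m_2,4\}$, within makespan $m_1+2m_2+O(1)$. The previous bound at full density was $4m_1+8m_2$.
\end{abstract}

We study multi-agent path finding (MAPF) on $m_1\times\dots\times m_k$ grids without obstacles, where $m_1\ge\dots\ge m_k$. Labeled agents move in parallel and without collisions, and the last of them should reach its goal as early as possible. The problem is NP-hard already for $k=2$ \cite{demaine}. Its simplest lower bound is the largest distance $D$ between an agent's start and goal, which ignores all interaction between agents.

Guo and Yu \cite{guo24} investigated how close to this bound one can get in polynomial time on dense random instances. In 2D, their main theorem gives makespan $m_1+2m_2+o(m_1)$ with high probability at density up to $\frac13$, and they extend it to density $\frac12$. Since $D=m_1+m_2-o(m_1)$, the ratio is $1+\frac{m_2}{m_1+m_2}$. This tends to $1$ on very elongated grids, but stays away from $1$ when the aspect ratio is bounded. We close the gap in that regime. Our results hold for every fixed $k\ge2$; Table~\ref{tab} summarizes the case $k=2$.

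\begin{itemize}
\item Let $m_1/m_k$ be bounded and let the number of agents be arbitrary. With high probability, a uniformly random instance has optimal makespan exactly $D$, and a randomized algorithm finds an optimal solution in time polynomial in the grid size (Theorem~\ref{t:main}).
\item Under the same assumptions, as the number of agents grows, the rescaled optimal makespan has an explicit limit law (Corollary~\ref{c:law}). On an $m\times m$ grid at constant density $\rho$, the probability that it is below $2m-x\rho^{-1/4}\sqrt m$ tends to $e^{-x^4/6}$ for each $x>0$.
\item If all sides are even and $m_1\ge4$, then every instance, at any density and aspect ratio, can be solved in polynomial time within makespan $m_1+2(m_2+\dots+m_k)+O(1)$ (Theorem~\ref{t:worst}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Result}&\textbf{Instances}&\textbf{Density}&\textbf{Makespan}\\\hline
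\cite{demaine,yu}&arbitrary&$\le1$&$O(D)$\\
\cite{guo24}&arbitrary&$\le1$&$4m_1+8m_2$\\
\cite{guo24}&arbitrary&$\le1/2$&$3m_1+4m_2+o(m_1)$\\
\cite{guo24}&random&$\le1/2$&$m_1+2m_2+o(m_1)$\\\hline
Theorem~\ref{t:worst}&arbitrary, even sides&$\le1$&$m_1+2m_2+O(1)$\\
Theorem~\ref{t:main}&random, $m_1=O(m_2)$&$\le1$&exactly $D$ (optimal)\\\hline
\end{tabular}
\caption{Polynomial-time guarantees in 2D. Those for random instances hold with high probability.}
\label{tab}
\end{table}

\textbf{Related work.}
The closest results are those of Guo and Yu \cite{guo22,guo24}; see also \cite{thesis}. They simulate the row and column shuffles of the Rubik table algorithm \cite{szegedy}, a decomposition that also underlies routing by matchings on product graphs \cite{acg}. Demaine et al.\ \cite{demaine} obtained makespan $O(D)$ for all 2D instances, and Yu \cite{yu} did so in every fixed dimension. We use their theorem as a subroutine, and we adapt their technique of realizing a circulation between tiles by long rotations. Later work bounds the makespan in polyominoes \cite{fekete} and in general graphs \cite{mcmanamon}. We know of no earlier exact result for random instances of positive density.

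In packet routing, an $m\times m$ mesh can route any permutation in $2m-2$ steps with constant-size queues \cite{lmt}, and in $2m+O(1)$ steps with queues of size two \cite{kms}. These models let packets share a vertex and cross on an edge, so the bounds do not transfer to MAPF. We do borrow two ideas from that literature: treating corner-to-corner packets separately \cite{lmt,rt}, and dividing packets into classes that use different axes at the same time \cite{kunde}. Our alternating one-way lanes are those of the Manhattan street network \cite{maxemchuk}. Odd--even sort, which is also used in \cite{guo24}, and its analysis by zero--one sequences are classical \cite{knuth}.

\textbf{Organization.}
Sec.~\ref{s:pre} fixes the model and states the known results we need. Sec.~\ref{s:net} builds the sorting networks and proves the worst-case bound. Sec.~\ref{s:local} shows how to rearrange agents locally while a few others keep moving. Sec.~\ref{s:random} combines these tools to solve random instances optimally. Sec.~\ref{s:end} discusses limitations and open problems.

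\section{Preliminaries}\label{s:pre}

\subsection{Multi-Agent Path Finding on Grids}
Write $[r]=\{1,\dots,r\}$. The grid has vertex set $V=[m_1]\times\dots\times[m_k]$, and distances are Manhattan distances. Put
\[
m=m_1,\qquad N=|V|,\qquad \Sigma=m_1+\dots+m_k.
\]
An instance has $n\le N$ agents with distinct starts $s(a)$ and distinct goals $g(a)$. Their coordinates are $s_j(a)$ and $g_j(a)$, and we omit $a$ when it is clear. In one step, each agent waits or moves to a neighboring vertex. No two agents may end the step at the same vertex or traverse one edge in opposite directions. As in \cite{guo24}, an agent may enter a vertex that is being vacated. A step on a fully occupied grid therefore rotates vertex-disjoint cycles, each of length at least four.

The \emph{makespan} of a solution is its number of steps. It is at least $D=\max_a\|s(a)-g(a)\|_1$. In a \emph{random instance}, $s$ and $g$ are independent uniformly random injections into $V$. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $m\to\infty$, uniformly in $n$. ``Polynomial'' means polynomial in $N$. Implicit constants depend only on $k$ and, in Sec.~\ref{s:random}, on the bound on the aspect ratio.

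\subsection{Rearrangement and Concentration Tools}
By K\H{o}nig's theorem, a directed multigraph with all in- and out-degrees equal to $r$ splits into $r$ permutations of its vertices. The next statement is a standard consequence. It follows from the two-dimensional case by induction on $k$.

\begin{theorem}[Grid Rearrangement \cite{acg,szegedy}]\label{t:rubik}
Every permutation of a $k$-dimensional grid can be factored in polynomial time into $2k-1$ permutations that act within the lines parallel to axes $k,\dots,2,1,2,\dots,k$, respectively.
\end{theorem}

\begin{theorem}[Constant Stretch \cite{demaine,yu}]\label{t:stretch}
Fix $k\ge2$. On a $k$-dimensional grid with all sides at least $2$ and at least six vertices, every instance has a solution of makespan $O(D)$, computable in polynomial time.
\end{theorem}

In particular, the agents in such a box of bounded size can be permuted arbitrarily in $O(1)$ steps without leaving it. We also use the Chernoff bound for a binomial or hypergeometric variable $Y$ of mean $\mu$ \cite[Theorems 2.1 and 2.10]{jlr}:
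\begin{equation}\label{e:chernoff}
\Pr(|Y-\mu|\ge x)\le2\exp\bigl(-x^2/(2\mu+2x/3)\bigr).
\end{equation}

\section{Shuffling at Full Speed on a Fully Occupied Grid}\label{s:net}

\subsection{A Network of Rotating Blocks}
Let $M_j=\lfloor m_j/2\rfloor$. The \emph{core} is $\prod_j[2M_j]$, and the remaining vertices form the \emph{rim}. Divide the core into $2\times\dots\times2$ \emph{blocks}, indexed by the grid $\mathcal B=\prod_j[M_j]$. A \emph{$j$-line} is a line of $\mathcal B$ parallel to axis $j$.

Fix two axes $i<j$. A \emph{sheet} is the set of blocks obtained by fixing all other block coordinates. It consists of $2^{k-2}$ planar slices of the core. In each slice, write $(x,y)$ for the coordinates on axes $i$ and $j$. Orient a row toward increasing $x$ if $y$ is odd, and toward decreasing $x$ otherwise. Orient a column toward increasing $y$ if $x$ is even, and toward decreasing $y$ otherwise. Block $(p,q)$ meets the slice in the directed cycle
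\[
(2p-1,2q-1)\to(2p,2q-1)\to(2p,2q)\to(2p-1,2q)\to(2p-1,2q-1),
\]
whose vertices we call corners $0,1,2,3$.

In a \emph{network step}, the rim waits and all these cycles rotate, except where a \emph{switch} is used. One kind of switch consists of corner $1$ of $(p,q)$ and corner $3$ of $(p+1,q)$. The other consists of corner $2$ of $(p,q)$ and corner $0$ of $(p,q+1)$. Using a switch exchanges the next vertices of the two agents on it. For example, the moves $(2,1)\to(2,2)$ and $(3,2)\to(3,1)$ become $(2,1)\to(3,1)$ and $(3,2)\to(2,2)$. We call this the \emph{$(i,j)$-network}.

For corner $e$ of block $(p,q)$, put $\phi=e+2(p+q)\bmod4$. After $\theta$ network steps, \emph{track} $r\in\mathbb Z_4$ of a slice is the set of its vertices with $\phi=r+\theta$. A sheet has $2^k$ tracks, each containing one vertex of every block of the sheet. A \emph{round} on a path is an opportunity to make exchanges along any subset of its odd edges, or along any subset of its even edges.

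\begin{lemma}[Independent Tracks]\label{l:tracks}
Any set of switches gives a legal step, and every agent in the core stays on its track. For each track and each $i$-line or $j$-line of its sheet, every second step offers a round on that line, with odd and even rounds alternating.
\end{lemma}
\begin{proof}
Each vertex belongs to at most one switch, so the step is a permutation. All moves follow the orientation, so no edge is used in both directions. Inside a block, $\phi$ increases by $1$ along each arc. Along an arc between blocks, the corner number decreases by $1$ and $2(p+q)$ changes by $2$, so $\phi$ again increases by $1$ modulo $4$. Tracks are therefore preserved.

The two vertices of a switch have equal $\phi$. Hence track $r$ can make an exchange between $(p,q)$ and $(p+1,q)$ exactly when $r+\theta\equiv1+2(p+q)\pmod4$. For fixed $q$, this holds at every second step for all $p$ of one parity, and the parity alternates. For the other axis, replace $1$ by $2$.
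\end{proof}

An agent can follow any directed path by using a switch whenever the path enters a new block. This puts one other agent of its track into the block it has just left. If the path is straight, the agent advances in every round of its line.

\subsection{Line Shuffles That Finish Early}
Odd--even sort alternates odd and even rounds, and exchanges two compared tokens whenever their targets are out of order. Consider a permutation of tokens on a path with $M$ vertices. For $u+v\le M$, count the tokens going from the first $u$ positions to the last $v$, and count those going from the last $u$ positions to the first $v$. Let $R(u,v)$ be the larger count.

\begin{lemma}[Sorting Time]\label{l:sort}
Starting with either parity, odd--even sort realizes a nonidentity permutation within
\[
\max\{M-u-v+2R(u,v):\ u+v\le M,\ R(u,v)>0\}\ \le\ M
\]
rounds.
\end{lemma}
\begin{proof}
The inequality follows from $R(u,v)\le\min\{u,v\}$. Fix $v$ and mark the tokens destined for the last $v$ positions. It suffices to show that they occupy these positions in time. Let $H_t(u)$ count the marked tokens in the first $u$ positions after round $t$, and put
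\[
Y_t(u)=2H_t(u)-u,\qquad Y^*(u)=2\max\{0,u+v-M\}-u\ \ge\ v-M.
\]
The difference $Y_t(u)-Y^*(u)$ is even and nonnegative, and it vanishes for $u=0,M$. Call $u$ \emph{unsettled} when it is positive. If edge $(u,u+1)$ is compared in round $t$, then
\[
Y_t(u)=\max\{Y_{t-1}(u-1),Y_{t-1}(u+1)\}-1.
\]
Otherwise $Y_t(u)=Y_{t-1}(u)$. As $Y^*$ is $1$-Lipschitz, if $u$ is unsettled after a comparison, the maximizing neighbor was unsettled before it. For $t\ge2$, the edge of that neighbor was compared in round $t-1$.

Suppose $u$ is unsettled after round $t\ge1$. Tracing back gives an initially unsettled $u_0$ with $Y_0(u_0)\ge Y_t(u)+t-1\ge v-M+t+1$. Thus
\[
t<M-u_0-v+2H_0(u_0).
\]
If $u_0+v\le M$, then $0<H_0(u_0)\le R(u_0,v)$, so $t$ is below the stated maximum. Otherwise put $u'=M-u_0$ and $v'=M-v$. Exactly $H'=H_0(u_0)-(u_0+v-M)>0$ tokens go from the last $u'$ positions to the first $v'$. The right side above equals $M-u'-v'+2H'$, and the same conclusion follows.
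\end{proof}

\begin{lemma}[Sorting Around a Passing Token]\label{l:pass}
On a path with $M$ vertices, suppose a distinguished token must move from $u+t-1$ to $u+t$ in round $t$, for $t=1,\dots,\tau+1$. Suppose odd--even sort, with either initial parity, orders the other $M-1$ tokens in $\tau$ rounds when the distinguished token is deleted. Then they can be put in the correct relative order during these $\tau+1$ rounds.
\end{lemma}
\begin{proof}
Index the other tokens by their current rank from the left. Use the sort whose round $t$ compares the ranks $(e,e+1)$ with $e\equiv u+t\pmod2$. If $e\ge u+t$, perform the comparison in round $t$ at positions $(e+1,e+2)$. If $e\le u+t-2$, postpone it to round $t+1$ at positions $(e,e+1)$. In both cases the edge has the right parity, holds the right ranks, and avoids the exchange of the distinguished token.

If comparison $e$ of round $t$ is postponed, so are comparisons $e\pm1$ of round $t+1$. Comparisons sharing a rank thus keep their order, and the outcome is unchanged.
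\end{proof}

The first two lemmas of this section already improve the bounds for arbitrary instances.

\begin{theorem}[Arbitrary MAPF, Any Density]\label{t:worst}
Fix $k\ge2$. If all $m_j$ are even and $m_1\ge4$, every instance has a solution of makespan at most $m_1+2(m_2+\dots+m_k)+O(1)$, computable in deterministic polynomial time.
\end{theorem}
\begin{proof}
Fill the grid with virtual agents. Group the blocks into boxes of two or three along axis $1$. By Theorem~\ref{t:stretch}, the agents inside all blocks can be permuted simultaneously in $O(1)$ steps.

Draw an arc from each agent's start block to its goal block. The resulting multigraph is $2^k$-regular, so the agents split into $2^k$ classes, each defining a permutation of $\mathcal B$. Factor each permutation by Theorem~\ref{t:rubik}. For a stage along axis $j$, choose a network that uses this axis, and spend $O(1)$ steps placing each class on its own track in every sheet. By Lemmas~\ref{l:tracks} and~\ref{l:sort}, all classes finish the stage within $2M_j=m_j$ steps. A final permutation inside the blocks completes the solution.
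\end{proof}

\section{Local Rearrangement Around Express Agents}\label{s:local}
In a solution of makespan $D$, the agent with the longest trip can never pause. We therefore need a version of Theorem~\ref{t:stretch} in which a few \emph{express agents} keep moving.

An \emph{itinerary} consists of an initial wait, a unit-speed traversal of a shortest path with at most $3k$ straight segments, and a final wait. Any of these parts may be empty. A family of itineraries on a common time interval is \emph{$\Gamma$-sparse} if
\begin{itemize}
\item[(i)] at each time, any two of its positions are more than $\Gamma$ apart, and
\item[(ii)] each ball of radius $\Gamma$ meets at most $k$ of its paths.
\end{itemize}

\begin{lemma}[Bystanders]\label{l:bump}
Let express agents follow $\Gamma$-sparse itineraries. Suppose an object moves only when it is bumped. Each bump is caused by a move of an express agent within distance $b$, and shifts the object by at most $b$. Suppose also that no agent causes more than $b$ consecutive bumps of the object. If $\Gamma\ge4b(kb+1)$, the object is bumped at most $kb$ times.
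\end{lemma}
\begin{proof}
Suppose there are $kb+1$ bumps, and consider the first $kb+1$. The agents causing them are then within $r=b(kb+1)$ of the object's initial position. By (ii), at most $k$ agents are involved. Between two such bumps by one agent, at most $2r$ steps pass, because it follows a shortest path without pausing. It stays within $3r$ of the initial position meanwhile, so by (i) no other agent bumps the object in between. Each agent's bumps are thus consecutive, and there are at most $kb$ in total, a contradiction.
\end{proof}

\begin{proposition}[Rearrangement Window]\label{p:window}
There are constants $C$ and $\Gamma$, depending only on $k$, with the following property. Consider a fully occupied instance on a grid with all sides at least $C$. Suppose some agents have $\Gamma$-sparse itineraries on $[0,T]$ leading from their starts to their goals, and every other agent is within distance $d\ge1$ of its goal. If $T\ge Cd$, a solution with $T$ steps can be computed in time polynomial in $N$ and $T$.
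\end{proposition}
\begin{proof}
All constants below are independent of $\Gamma$, which is chosen last.

\emph{Background motion.} For each straight segment of an itinerary, choose a perpendicular unit vector $e$ such that the segment shifted by $e$ lies in the grid. Realize a move $u\to u'$ on that segment by rotating the square $u\to u'\to u'+e\to u+e\to u$. By (i), simultaneous squares are disjoint and contain no other express agent.

Place a \emph{seat} on every vertex at time $0$, and let the seats move with these rotations only. A seat is \emph{regular} if its initial occupant is not an express agent. In the absence of other express agents, the traversal of one segment moves a regular seat at most twice. Lemma~\ref{l:bump} with $b=6k$ shows that each regular seat moves at most $\lambda=6k^2$ times.

Each non-express agent must reach the regular seat that lies on its goal at time $T$. This seat is initially within $d+\lambda$ of the agent. It remains to permute the occupants of the regular seats in $O(d)$ steps while the background motion continues.

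Partition the grid into a product array of \emph{tiles} with sides between $2\lambda+4$ and $4\lambda+8$. In each tile choose a regular seat that starts more than $\lambda$ away from all other tiles. This \emph{anchor} never leaves its tile. A \emph{grouping} assigns each regular seat to a tile that it visits at some time.

\emph{Claim 1. Given a grouping, any permutation of occupants within the groups can be performed in $\tau=O(1)$ steps, starting at any time.}

The group of a tile $Q$ always lies in the box $Q^+$ obtained by extending $Q$ by $\lambda$ in every direction within the grid. Color the tiles by the parities of their indices. Boxes of the same color are disjoint. By (ii), each box is touched by at most $r=O(1)$ background rotations in total.

Give each color $r+1$ consecutive time slots, each long enough to permute a box arbitrarily. By Theorem~\ref{t:stretch}, constant length suffices. Each box has a slot in which no background rotation touches it. In that slot, permute its group and return all other occupants of the box to their places. This includes any waiting express agent. The claim follows.

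\emph{Claim 2. Regard the tiles as a grid fully occupied by the occupants of the anchors. Any legal step of this grid can be performed in $2\tau+1$ steps, with all other occupants restored to their seats.}

Consider the middle one of these $2\tau+1$ steps. Its \emph{obstacles} are the rotating squares and the vertices of the waiting express agents. By (i), two adjacent tiles together meet at most one obstacle. They are therefore joined by an edge that avoids the obstacles. A tile also stays connected when the obstacle is removed, since the obstacle is a box with sides at most two.

For each cycle of tiles to be rotated, choose such an edge between consecutive tiles. Inside each tile, join the entry vertex to the exit vertex by a simple path avoiding the obstacle. This gives vertex-disjoint cycles of the original grid, which can rotate together with the background motion.

Group the regular seats by the tiles containing them just before the middle step. Use Claim~1 to bring each departing anchor occupant to the exit seat of its tile. Rotate the cycles; exactly these occupants change groups. Use Claim~1 again to put them on their new anchors and to restore everyone else. This proves Claim~2.

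\emph{Completing the permutation.} Now group the regular seats by their initial tiles. For each non-express agent, draw an arc from the tile of its seat to the tile of its required seat. At each tile, the in-degree and out-degree are equal and bounded. Add loops to make the multigraph regular, and split it into $O(1)$ permutations of the tiles. Each has displacement $O(d)$.

Handle these permutations one at a time. By Claim~1, move the agents of the non-loop arcs to the anchors. Theorem~\ref{t:stretch} realizes the permutation in $O(d)$ steps of the tile grid, and Claim~2 simulates these steps. Tiles fixed by the permutation recover their occupants. At the end, every agent is in the correct group, and Claim~1 finishes the task.
\end{proof}

\section{Optimally Solving Random MAPF at Any Density}\label{s:random}
From now on, the instance is random, $m_1\le\Lambda m_k$ for a constant $\Lambda$, and $m$ is sufficiently large. Each agent will pass near the \emph{waypoints}
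\[
p^j(a)=(g_1,\dots,g_j,s_{j+1},\dots,s_k),\qquad 0\le j\le k.
\]
It travels from $p^{j-1}$ to $p^j$ in \emph{phase} $j$, by a line shuffle. Doing this directly costs $\Sigma$ steps plus the time for local corrections, whereas $D<\Sigma$. To save time, we divide the agents into classes that use different tracks. Each class has an axis along which none of its members travels very far, so one of its phases finishes early. The savings pay for all corrections. The few agents that travel very far along every axis become express agents.

\subsection{The Distance Lower Bound}
Put $\ell=(N^2/n)^{1/(2k)}=\Theta(mn^{-1/(2k)})$.

\begin{proposition}[Distribution of the Largest Distance]\label{p:D}
If $n\to\infty$, then for each fixed $x>0$,
\[
\Pr(D<\Sigma-x\ell)\longrightarrow\exp\bigl(-2^kx^{2k}/(2k)!\bigr).
\]
\end{proposition}
\begin{proof}
We have $\ell\to\infty$ and $\ell=o(m)$. For $1\le d<m_j$, exactly $2d$ pairs $(s_j,g_j)$ satisfy $m_j-|s_j-g_j|=d$. The number of ordered vertex pairs at distance at least $\Sigma-x\ell$ is thus
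\[
P=\sum_{d_1+\dots+d_k\le x\ell}\ \prod_j2d_j=(1+o(1))\frac{2^k(x\ell)^{2k}}{(2k)!}.
\]
Each vertex is in $O(\ell^k)=o(P)$ of these pairs. For fixed $r$, the $r$th factorial moment of the number of agents with such a pair is therefore $(1+o(1))(nP/N^2)^r$. So this number converges in distribution to a Poisson variable of mean $2^kx^{2k}/(2k)!$.
\end{proof}

\subsection{Itineraries for the Longest Trips}\label{s:express}
Let $\omega=\lceil\ln m\rceil$. Two agents are \emph{generic} if every nonzero linear form in their $4k$ start and goal coordinates, with coefficients in $\{0,\pm1,\pm2\}$, has absolute value greater than $\omega$. The \emph{direct path} between two vertices corrects coordinates $1,\dots,k$ in this order.

\begin{lemma}[Separation]\label{l:generic}
If two generic agents leave at time $0$, follow their direct paths at unit speed and then wait, they are always more than $\omega$ apart. Parallel segments of the two paths are also more than $\omega$ apart.
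\end{lemma}
\begin{proof}
On a segment, every coordinate except the moving one is a start or goal coordinate. This proves the second statement. It also proves the first, unless $k=2$, one agent $a$ is inside its first segment, and the other agent $b$ is inside its second. In that case their coordinate differences at time $t$ are
\[
d_1=s_1(a)+\epsilon t-g_1(b),\qquad
d_2=s_2(b)+\epsilon'\bigl(t-|g_1(b)-s_1(b)|\bigr)-s_2(a)
\]
for some signs $\epsilon,\epsilon'$. The expression $\epsilon d_1-\epsilon'd_2$ does not involve $t$. It is a form of the permitted kind, with a nonzero coefficient on $s_1(a)$. Hence $|d_1|+|d_2|>\omega$.
\end{proof}

A given pair fails to be generic with probability $O(\omega/m)$. If $n\le m^{1/4}$, then w.h.p.\ all pairs are generic and the direct paths form a solution of makespan $D$. \emph{We assume $n>m^{1/4}$ in the rest of the construction.} Set
\[
h=20\lceil\omega\ell\rceil,\qquad W=\omega h,\qquad K=\omega^2h,\qquad L=\omega^3h.
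\]
Positions will be accurate to $O(h)$, a window will last $W$ steps, and the time saved will be of order $K$. From $m^{1/4}<n\le N$ we get
\begin{equation}\label{e:scales}
h^2=\Omega(\omega^2m),\qquad L=o(m),\qquad L^2/m=o(h).
\end{equation}
By Proposition~\ref{p:D}, $D\ge\Sigma-h$ w.h.p.

Call an agent \emph{extreme} if $|s_j-g_j|>m_j-K$ for every $j$. The express agents are the extreme agents of the given instance. Each of their coordinates has $O(K)$ possible values. The expected number of non-generic pairs of express agents is therefore
\[
O(n^2K^{4k-1}\omega/N^4)=O(\omega^{12k+1}/K)=o(1).
\]
We assume from now on that there is no such pair.

For an express agent, let $\epsilon_j$ be the sign of $g_j-s_j$. Choose
\[
s'_j\in\{s_j+\epsilon_j,\ s_j+2\epsilon_j\},\qquad g'_j\in\{g_j-\epsilon_j,\ g_j-2\epsilon_j\}
\]
so that, for $j<k$, $s'_{j+1}$ is odd exactly when $\epsilon_j=1$, and $g'_j$ is even exactly when $\epsilon_{j+1}=1$. The agent's itinerary follows the three direct paths $s\to s'\to g'\to g$, which together form a shortest path. Its \emph{leg $j$} is the $j$th segment of $s'\to g'$. The legs lie in the core. By the choice of parities, legs $j$ and $j+1$ form a directed path of the $(j,j+1)$-network.

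If $k\ge3$, all itineraries start at once. If $k=2$, the express agent with the longest trip starts at once. Every other one waits between $0$ and $3$ steps, so that all have the same value of $\phi$ at time $W$. By genericity their trips are shorter by more than $\omega$. In either case, all itineraries finish by time $D$.

At each time, an itinerary is within $O(1)$ of the motion in Lemma~\ref{l:generic}. Thus the family is $(\omega/3)$-sparse; for (ii), a ball of radius $\omega/3+O(1)$ meets at most one direct-path segment parallel to each axis. Genericity also shows that each $j$-line contains at most one leg $j$. For $k\ge3$, so does each sheet of the $(j,j+1)$-network.

\subsection{Dividing the Agents into Classes}\label{s:classes}
First add virtual agents by matching the unused starts to the unused goals uniformly at random. The completed instance is a uniformly random permutation $\pi$ of $V$.

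We do not want extreme virtual agents. Call a virtual agent \emph{central} if $s_1,g_1\in[m_1/4,3m_1/4]$. Let each extreme virtual agent exchange goals with a distinct central one, after which neither is extreme. This is possible w.h.p. Indeed, a virtual agent is extreme with probability $O(K^{2k}/N^2)\le m^{-1/5}$. If $N-n\le m^{1/10}$, then w.h.p.\ none is extreme. Otherwise, by the inequalities of Markov and Chebyshev, w.h.p.\ $o(N-n)$ are extreme and $\Omega(N-n)$ are central.

Cut each axis into intervals of length $h$, the last having length between $h$ and $2h$. Products of these intervals are \emph{cells}. No block is split, since $h$ is even. A \emph{$j$-tube} is the union of a line of cells parallel to axis $j$. It has $\Theta(mh^{k-1})$ vertices.

There will be $2^k$ classes, numbered from $0$. Class $c$ must have size $N_c=|\mathcal B|$, except that class $1$ also fills the rim, so that $N_1=N-(2^k-1)|\mathcal B|$.

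\begin{lemma}[Balanced Classes]\label{l:classes}
W.h.p., one can find in polynomial time a partition of the $N$ agents into classes $A_c$ of sizes $N_c$, and an axis $\iota(c)$ for each $c\ne0$, with the following properties.
\begin{itemize}
\item[(a)] All express agents are in $A_0$. Its other members satisfy $|s_j-g_j|\le m_j-L$ for every $j$. For $c\ne0$, the members of $A_c$ satisfy $|s_j-g_j|\le m_j-K$ for $j=\iota(c)$.
\item[(b)] For every $c$, every $j$-tube $\mathcal T$ and all intervals $U,U'\subseteq[m_j]$,
\[
\#\{a\in A_c:\ p^j(a)\in\mathcal T,\ s_j\in U,\ g_j\in U'\}
=2^{-k}|\mathcal T|\frac{|U||U'|}{m_j^2}+O(h^k).
\]
\item[(c)] For every $j$ and every cell $Q$, the number of $a\in A_1$ with $p^{j-1}(a),p^j(a)\in Q$ is at least the number of rim vertices in $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
We assign classes at random, using weights that exclude long trips but preserve the marginals in (b).

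\emph{Class vectors.} List twice each vector of $\{0,2\}^k$ with an odd number of zeros. If $k$ is even, replace the two copies of $(2,0,\dots,0)$ by $(4,0,\dots,0)$ and the zero vector. Call the resulting $2^k$ vectors $z^c$, with $z^0=0$. For $k=2$ they are $(0,0),(4,0),(0,2),(0,2)$. For every nonempty proper subset $J$ of $[k]$,
\begin{equation}\label{e:cancel}
\sum_c\prod_{j\in J}(z^c_j-1)=0.
\end{equation}
Before the replacement, this follows by flipping one coordinate in $J$ and one outside $J$, which reverses the sign of the summand. The replacement preserves the sum because the summand is affine in $z_1$.

For $c\ne0$, choose $\iota(c)$ with $z^c_{\iota(c)}=0$. Every axis is chosen for some $c$, since some listed vector has its only zero there.

\emph{Weights.} Let $\psi(x)$ be $1$ for $1\le x\le L$, be $-1/3$ for $L<x\le4L$, and be $0$ otherwise. Define
\begin{align*}
\delta_j(x,y)&=\psi(x)\psi(m_j+1-y)+\psi(m_j+1-x)\psi(y),\\
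f_c(s,g)&=\prod_j\bigl(1+(z^c_j-1)\delta_j(s_j,g_j)\bigr).
\end{align*}
The matrix $\delta_j$ has zero row and column sums, and it has $O(L^2)$ nonzero entries, all in $[-1/3,1]$. Hence $f_c\ge0$ and $\sum_{s,g}f_c=N^2$. If $|s_j-g_j|\ge m_j-L$, then $\delta_j=1$, so $f_c=0$ whenever $z^c_j=0$. By \eqref{e:cancel}, $\sum_cf_c=2^k$ outside the set
\[
Z=\{(s,g):\ \delta_j(s_j,g_j)\ne0\text{ for all }j\}.
\]
This set is a union of $2^k$ boxes. It has size $\Theta(L^{2k})$ and contains the pair of every extreme agent.

Let $F$ be the box of pairs with $s_j\in[m_j/8,m_j/4]$ and $g_j\in[m_j/2,3m_j/4]$ for all $j$. On $F$, every $f_c$ equals $1$. Put
\[
P_c=2^{-k}f_c+\beta_c\mathbf 1_F,\qquad \beta_c=(N_c-2^{-k}N)\,N/|F|=O(1/m).
\]
Since $\sum_c\beta_c=0$, the $P_c$ form a probability vector outside $Z$. Also $\sum_{s,g}P_c=NN_c$.

Independently assign each pair $(s,\pi(s))\notin Z$ to class $c$ with probability $P_c(s,\pi(s))$. The agents with pairs in $Z$, and those whose goals were exchanged, are \emph{exceptional}. For them we use the following rule instead. An express agent goes to class $0$. Any other one has an axis $j$ with $|s_j-g_j|\le m_j-K$, and goes to a class with $\iota(c)=j$. Property (a) now holds.

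\emph{Counting.} Let $E=L^{2k}/N=\Theta(\omega^{8k}N/n)$. By \eqref{e:chernoff}, there are w.h.p.\ $O(E)$ exceptional agents. As $h^{k+1}/m=\Omega(Nn^{-3/4})$, we have
\begin{equation}\label{e:E}
\omega\le E=o(h^{k+1}/m),\qquad \sqrt{\omega N}+E=O(h^k).
\end{equation}

Consider a box $X\subseteq(V\times V)\setminus Z$ on which $P_c$ is constant. The number of pairs of $\pi$ in $X$ is hypergeometric with mean $|X|/N$. Given $\pi$, the number of them drawn for class $c$ is binomial. Two applications of \eqref{e:chernoff} show that this number is $P_c|X|/N+O(\sqrt{\omega|X|/N}+\omega)$, w.h.p.\ for all the polynomially many such boxes at once. Outside $Z$, every box splits into $O(1)$ such boxes. So for every box $X\subseteq V\times V$,
\begin{equation}\label{e:count}
\#\{a\in A_c:(s,g)\in X\}=\frac1N\sum_XP_c+O\Bigl(\sqrt{\omega|X|/N}+E\Bigr).
\end{equation}

The conditions in (b) define a box $X$ in which, for each $i\ne j$, one of $s_i,g_i$ is unrestricted. The terms involving $\delta_i$ thus sum to zero, and
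\[
\frac1N\sum_XP_c=2^{-k}\frac{|\mathcal T|}{m_j^2}\bigl(|U||U'|+O(L^2)\bigr)+O(|\mathcal T|/m).
\]
With \eqref{e:scales} and \eqref{e:E}, this proves (b).

For (c), take the tube through $Q$ and let $U=U'$ be the side of $Q$ on axis $j$. Then $\delta_j$ and $\mathbf 1_F$ vanish on $X$. Both $|X|/N$ and the main term of \eqref{e:count} are $\Theta(h^{k+1}/m)$, and the error is of smaller order by \eqref{e:E}. The count is $\Omega(\omega^2h^{k-1})$, whereas $Q$ has $O(h^{k-1})$ rim vertices.

Finally, \eqref{e:count} shows that class $c$ has $N_c+O(h^k)$ members, of which $\Theta(N)$ have their pair in $F$. Correct the sizes by reassigning $O(h^k)=o(N)$ agents with pairs in $F$. Such agents satisfy (a) in any class and are not counted in (c). The error term in (b) absorbs the change.
\end{proof}

\subsection{Assigning Agents to Lines}
A \emph{layout} for phase $j$ of class $c$ assigns $M_j$ members of the class to each $j$-line. For $c=1$, it \emph{parks} the remaining members on the rim. Each express agent must be assigned to the line containing its leg $j$. The non-express agents of a line start the phase in order of $s_j$ and end it in order of $g_j$, with ties broken arbitrarily.

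\begin{lemma}[Accurate and Fast Phases]\label{l:layout}
W.h.p., layouts for all $c$ and $j$ can be found in polynomial time such that:
\begin{itemize}
\item[(a)] Each non-express agent starts phase $j$ within $O(h)$ of $p^{j-1}$ and ends it within $O(h)$ of $p^j$. This holds wherever the express agents are on their lines.
\item[(b)] Odd--even sort orders the non-express agents of each line within $M_j$ rounds. It needs at most $M_j-K/5$ rounds if $c\ne0$ and $j=\iota(c)$, and at most $M_j-L/5$ rounds if $c=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $c$ and $j$. If $c=1$, fill the rim vertices of each cell with agents provided by Lemma~\ref{l:classes}(c). These satisfy (a) without moving. If $c=0$, assign the express agents to their lines.

\emph{Balancing the tubes.} The \emph{supply} of a $j$-tube $\mathcal T$ is the number of unassigned members with $p^j\in\mathcal T$. Its \emph{demand} is the number of free places on its lines. A tube contains $O(mh^{k-2})=O(h^k)$ rim vertices and, by genericity, involves $O(h)$ express agents. So supply and demand are both $2^{-k}|\mathcal T|+O(h^k)$. Their totals agree.

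The tubes form a $(k-1)$-dimensional array with sides $O(m/h)$. Let $e_0$ be supply minus demand, and let $e_i$ be its average over the first $i$ coordinates of this array. Then $e_i=O(h^k)$ and $e_{k-1}=0$. The function $e_{i-1}-e_i$ sums to zero along each line in direction $i$ of the array. Its partial sums, taken for all $i$, define a flow that turns supply into demand and carries $O(mh^{k-1})$ on each edge.

Send this flow in $r$ equal installments. Between installments, the stock of each tube lies between its supply and its demand, so it is $\Omega(mh^{k-1})$. For a large constant $r$, every tube can pay each installment from its current stock. We obtain a fractional transport from supplies to demands in which nothing moves farther than $r$ tubes. By integrality of network flows, there is an integral transport with the same property, and it can be found in polynomial time.

\emph{Filling the lines.} Divide the amounts received by each tube among its lines according to their free places. This fixes how many agents each tube gives to each line. Deal the agents of each tube uniformly at random according to these numbers. Every agent then has a line within $O(h)$ of its waypoints in all coordinates other than $j$.

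By Lemma~\ref{l:classes}(b), the fraction of a tube's supply with $(s_j,g_j)\in U\times U'$ is $|U||U'|/m_j^2+O(h/m)$. A line draws from $O(1)$ tubes. By \eqref{e:chernoff} and \eqref{e:scales}, each of these hypergeometric counts deviates from its mean by more than $h$ with probability $e^{-\Omega(\omega^2)}$. W.h.p., then, for every line and all intervals $U,U'$, the number of its non-express agents with $(s_j,g_j)\in U\times U'$ is
\begin{equation}\label{e:line}
M_j|U||U'|/m_j^2+O(h).
\end{equation}
In particular, an agent's rank by $s_j$ is $s_j/2+O(h)$, and its rank by $g_j$ is $g_j/2+O(h)$. An express agent shifts the others by at most one block. This proves (a).

\emph{Sorting time.} Let $M\in\{M_j-1,M_j\}$ be the number of non-express agents on a line. Lemma~\ref{l:sort} gives the bound $M_j$. For the other two bounds, all these agents have $|s_j-g_j|\le m_j-B$, with $B=K$ or $B=L$, respectively. Their ranks change by at most $M-B/2+O(h)$. Hence $R(u,v)>0$ implies $u+v\ge B/2-O(h)$. For $u+v\le M$, \eqref{e:line} and the rank estimates also give
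\[
R(u,v)\le uv/M+O(h)\le(u+v)/4+O(h).
\]
By Lemma~\ref{l:sort}, the number of rounds is at most $M-B/4+O(h)\le M_j-B/5$.
\end{proof}

\subsection{The Schedule}\label{s:schedule}
The solution alternates between network steps and \emph{windows}, in which we apply Proposition~\ref{p:window}. \emph{Network time} counts network steps only. Put $t_j=m_1+\dots+m_j+jh$, and let $\theta^c_0=0$ for every class. In network time, the schedule is as follows.

\begin{enumerate}
\item A class $c\ne0$ runs phase $j$ during $[\theta^c_{j-1},\theta^c_j]$. Here $\theta^c_j=t_j$ for $j<\iota(c)$, and $\theta^c_j=t_j-K/4$ for $j\ge\iota(c)$.
\item Class $0$ runs phase $j$ during $[\theta^0_{j-1},\,t_j-L/10]$, where $\theta^0_j=t_j+L/10$ for $1\le j<k$. At other times it is \emph{idle}, and uses only the switches its express agents need to follow their itineraries.
\item For $1\le j<k$, the $(j,j+1)$-network comes into use at time $\theta^0_{j-1}$.
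\item A window of $W$ steps is inserted at each time when some class begins a phase. There are at most $3k-2$ such times, including time $0$.
\item The network stops at time $t_k-K/4$. A last window then runs until real time $D$.
\end{enumerate}

An express agent that reaches $g'$ before the last window is \emph{released}: it requests no more switches and is treated as non-express from then on.

\begin{theorem}[Exact Makespan Optimality for Random MAPF]\label{t:main}
Fix $k\ge2$ and $\Lambda\ge1$. There is a randomized algorithm, running in time polynomial in $N$, with the following guarantee. On an obstacle-free $m_1\times\dots\times m_k$ grid with $m_1\ge\dots\ge m_k\ge m_1/\Lambda$, given a random instance with $1\le n\le N$ agents, it returns a solution of makespan exactly
\[
D=\max_a\|s(a)-g(a)\|_1
\]
with probability $1-o(1)$ as $m_1\to\infty$, uniformly in $n$. Such a solution is optimal.
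\end{theorem}
\begin{proof}
Sec.~\ref{s:express} settles the case $n\le m^{1/4}$. Otherwise, assume that $D\ge\Sigma-h$ and that all the constructions above succeed, which holds w.h.p. We show that the schedule can be executed with the following invariant. Whenever the network runs, each class occupies one track in every sheet, class $1$ also occupies the rim, and every unreleased express agent is where its itinerary prescribes.

\emph{Timing of the express agents.} Real time and network time differ by $O(W)$. An express agent enters leg $1$ during the first window, and it finishes leg $j$ at time $t_j+O(K)$. Since $K=o(L)$, it is on leg $j$ throughout phase $j$ of class $0$. It turns, and reaches $g'$, only outside the phases of that class. While the $(j,j+1)$-network is in use, an unreleased express agent is on leg $j$ or $j+1$, and so follows a directed path. This remains true during any window, other than the last, that interrupts or ends this period.

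\emph{Network steps.} By Lemma~\ref{l:tracks}, the classes do not interfere with one another, even when they move along different axes. Running $\tau$ rounds takes $2\tau+O(1)$ network steps. The $O(1)$ term covers waiting for a round of the right parity after a change of network. While the $(j,j+1)$-network is in use, only phases $j$ and $j+1$ are active, so the required rounds are available.

A class $c\ne0$ has $m_j+h$ steps for phase $j\ne\iota(c)$, and needs $m_j+O(1)$. For $j=\iota(c)$, it has $m_j+h-K/4$ steps and needs at most $m_j-2K/5+O(1)$, by Lemma~\ref{l:layout}(b). Class $0$ has at least $m_j+h-L/5$ steps, uninterrupted by windows, and needs at most $m_j-2L/5+O(1)$. On a line with an express agent, we use Lemma~\ref{l:pass} or its mirror image, at the cost of one round. Thus every phase finishes on time.

While class $0$ is idle, a non-express member changes blocks only when an express agent enters its block. It is then put in the block that the express agent has left, and to which that agent never returns. No express agent can therefore bump it twice in a row. Applying Lemma~\ref{l:bump} to the position of its block shows that it drifts by $O(1)$ in each idle period.

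\emph{The first window.} The target is the starting arrangement of the phase-$1$ layouts. In each sheet, assign the classes to tracks so that class $0$ gets the track of the express agents, if there are any. This is possible: for $k=2$ their initial waits put them on one track, and for $k\ge3$ a sheet contains at most one of them. By Lemma~\ref{l:layout}(a), every non-express agent is within $O(h)$ of its target.

\emph{Intermediate windows.} To define the target, first take the configuration that $W$ network steps would produce if only the switches of the express agents were used. Since $4$ divides $W$, each track occupies the same vertices as before. Classes $c\ne0$ are unchanged, class $0$ has continued its idle motion, and the express agents have advanced by $W$.

Next, replace the arrangement of each class that begins a phase by the starting arrangement of its new layout, leaving the express agents in place. If the network changes, which happens only for $k\ge3$, assign the new tracks as in the first window. Classes in the middle of a phase keep their blocks.

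A non-express member of a class passing from phase $j$ to phase $j+1$ is within $O(h)$ of $p^j$, both at the start of the window and in the target. Every other non-express agent is displaced by $O(1)$.

In all these windows, the itineraries are $(\omega/3)$-sparse, the other displacements are $O(h)$, and $W/h\to\infty$. Proposition~\ref{p:window} therefore reaches the target in $W$ steps, and the invariant is maintained.

\emph{The last window.} Its length is at least
\[
D-(t_k-K/4)-3kW\ \ge\ K/4-(k+1)h-3kW\ \ge\ W.
\]
At its start, every non-express agent is within $O(h)$ of $p^k=g$. This includes the released agents, which by sparsity have stayed in the blocks of their vertices $g'$. The remaining itineraries reach their goals by time $D$. Proposition~\ref{p:window} thus puts every agent on its goal at time $D$. Deleting the virtual agents gives a solution of the original instance, because no real agent's goal was changed.

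The construction uses sampling, sorting, network flows and $O(1)$ calls to Proposition~\ref{p:window}, so it takes polynomial time. If any part fails, the algorithm returns the solution of Theorem~\ref{t:stretch} instead.
\end{proof}

Together with Proposition~\ref{p:D}, the theorem refines the estimate $D=m_1+m_2-o(m_1)$ of \cite{guo24} into a limit law for the optimum itself.

\begin{corollary}[Distribution of the Optimal Makespan]\label{c:law}
Under the assumptions of Theorem~\ref{t:main}, if $n\to\infty$, the optimal makespan $\mathrm{OPT}$ satisfies, for every $x>0$,
\[
\Pr\Bigl(\mathrm{OPT}<m_1+\dots+m_k-x\,(N^2/n)^{1/(2k)}\Bigr)\longrightarrow\exp\bigl(-2^kx^{2k}/(2k)!\bigr).
\]
\end{corollary}

\section{Conclusion and Discussion}\label{s:end}
On large obstacle-free grids of fixed dimension and bounded aspect ratio, collision avoidance w.h.p.\ adds nothing to the makespan of a random instance, even when every vertex is occupied. An optimal solution can be found in polynomial time, and its optimality is certified by comparing its makespan with $D$.

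\textbf{Limitations.}
Theorem~\ref{t:main} is asymptotic. Its proof needs $\ln m$ to exceed large constants, and we make no claim about grids of practical size. It does not cover unbounded aspect ratios or the regular obstacle patterns treated in \cite{guo24}. The shuffle behind Theorem~\ref{t:worst} has only additive constant overhead, and is the more natural candidate for implementation.

\textbf{Arbitrary instances.}
On an $m\times m$ grid with even $m\ge4$, the worst-case makespan now lies between $2m-2$ and $3m+O(1)$. We do not know whether it is $2m+o(m)$.

\textbf{Obstacles.}
Our network uses every row and column of the core. An exact result for maps with periodic obstacles would need a replacement for it that still lets one agent travel without pausing.

\end{document}
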